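# Generating a Point in the Complement of Disjoint Half-Open Polyhedra: A Nearly Tight Bound under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the task of generating a point outside a list of pairwise disjoint polyhedra, where the dimension is part of the input and both strict and weak inequalities are allowed. Disjointness makes this task easy for boxes. We prove that, under the Exponential Time Hypothesis (ETH), polyhedral inputs of length $L$ cannot be handled in time $L^{o(\log L/\log\log L)}$, while time $L^{O(\log L)}$ suffices. The proof lifts $\{0,1\}^n$ to the complement of disjoint polyhedra with only $2^{O(\sqrt{n\log n})}$ constraints in total, so the hard complements are finite sets. For closed, full-dimensional obstacles with disjoint interiors, we show that the complement within a polytope can have $L^{\Omega(\log L)}$ components. Under ETH, its connectivity cannot be decided in time $L^{o(\log L)}$.

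## 1 Introduction

Many sampling methods for non-convex sets reduce the problem to convex pieces. A convex body can be sampled in polynomial time (Dyer et al., 1991), and the method of Karp et al. (1989) extends this to unions. More general sets can be sampled from a warm start under isoperimetry and volume growth conditions (Vempala and Wibisono, 2026). Chan et al. (2020) treat the complement of one polyhedron. Their Markov chain cheaply generates exterior points and covers the whole exterior. Part of their motivation is that complements express disjunctions, from which far more complicated sets can be built (Balas, 1979).

This raises the question of which disjunctive sets have tractable complements. Overlapping pieces make the problem NP-hard, since deleting the slabs $0<x_i<1$ from a linear relaxation leaves a binary program. The standard remedy is to require mutually exclusive pieces. For disjoint subcubes or boxes, a missing point can be found by counting (Iwama, 1989). Counting also decides whether an unambiguous automaton accepts every word (Stearns and Hunt, 1985).

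In this paper, we show that under ETH this remedy fails for systems of strict and weak linear inequalities. Generating even one point of the complement has a complexity that is superpolynomial but at most quasi-polynomial.

### 1.1 Motivating task

Suppose that the admissible decisions of a model are given by a list of linear rules, no two of which apply to the same decision. Augmenting a data set with infeasible examples, as Chan et al. (2020) do, requires decisions to which no rule applies. A related covering test arises when checking the regions of a piecewise affine controller (Baotić, 2009).

Strict inequalities belong in this model. They describe negated constraints, and they say which of two adjacent rules owns their common boundary. Without them, finitely many disjoint proper polyhedra could never cover the space, because it is connected.

Mutual exclusivity of the rules can be checked with one linear program per pair. We ask what it costs to check that the rules are also exhaustive, and to produce a missed decision when they are not.

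### 1.2 Contributions

Our main contribution is geometric. A product of $r$ simplices with $M$ vertices each has $M^r$ vertices. For suitable $M=r^{O(r)}$, we partition all of its *other* points into at most $M^4$ half-open polyhedra with at most $M^2$ constraints each (Theorem 1). The exponents do not depend on $r$. This gives the lower bound stated in the abstract, and it also rules out polynomial time unless FPT = W[1] (Theorem 2). We are not aware of an earlier superpolynomial lower bound for disjoint obstacles. A companion algorithm shows that, under ETH, the exponent is correct up to a factor of $O(\log\log L)$ (Proposition 2).

These instances use lower-dimensional obstacles, and their complements have zero volume. We do not prove that uniform sampling by volume is hard. For closed, full-dimensional obstacles with disjoint interiors, we instead prove a lower bound for deciding connectivity (Theorem 3). Connectivity is necessary for a chain that moves along unobstructed paths to cover the complement.

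The closest ideas come from unambiguous Boolean formulas (Göös, 2015; Balodis et al., 2021; Pabbaraju, 2026). Those works show that the complement of disjoint subcubes can be hard to describe, although finding a point in it remains easy. Theorem 1 uses the codes of Reed and Solomon (1960), together with a feature that subcubes lack: deleting faces from a polytope preserves convexity. The pairwise race in Section 4.3 is adapted from the construction of Pabbaraju (2026), and its conflict condition is related to the grid Ramsey problem (Conlon et al., 2015). The companion algorithm uses familiar tools, namely halving in the style of Yannakakis (1991) and branching on a frequent constraint as in Fredman and Khachiyan (1996).

## 2 Preliminaries

A *constraint* is a rational inequality $\mathbf a^\mathsf T\mathbf x\le b$ or $\mathbf a^\mathsf T\mathbf x<b$. A *half-open polyhedron*, or simply a polyhedron, is the solution set of finitely many constraints. It may be closed, lower-dimensional or empty. Linear programming decides emptiness, finds a point and computes the affine hull in polynomial time (Schrijver, 1986).

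An *instance* is a list of pairwise disjoint polyhedra $\mathcal X_1,\dots,\mathcal X_k\subseteq\mathbb R^d$, called obstacles. Its complement is

$$\mathcal F:=\mathbb R^d\setminus(\mathcal X_1\cup\dots\cup\mathcal X_k).$$

We write $S\ge k$ for the total number of constraints and $L$ for the bit length of the instance.

An instance can be *restricted* to a polyhedron $\mathcal R$ with $m$ constraints. Intersect every obstacle with $\mathcal R$. Then, for each $j\le m$, add the obstacle on which the $j$-th constraint of $\mathcal R$ is the first to fail. The new obstacles are disjoint, have at most $S+km+m^2$ constraints, and have complement $\mathcal F\cap\mathcal R$.

ETH states that, for some $\delta>0$, no algorithm decides 3-SAT on $n$ variables in time $O(2^{\delta n})$ (Impagliazzo and Paturi, 2001). Randomized ETH makes the same assertion for bounded-error algorithms.

## 3 Covering everything except the vertices

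Fix an integer $r\ge2$ and a power of two $q\ge r^2$. Let $\mathcal P$ be the set of polynomials of degree less than $r$ over $\mathbb F_q$, and let $M:=|\mathcal P|=q^r$. Consider the product of simplices

$$\Delta:=\Big\{\mathbf y\in\mathbb R^{r\times M}\ \Big|\ \mathbf y\ge0,\ \sum_{p\in\mathcal P}y_{I,p}=1\text{ for }I=1,\dots,r\Big\}.$$

We call $I$ a *row*. A vertex of $\Delta$ selects one polynomial in each row.

The obvious way to partition the other points is by their first fractional row. To make the pieces convex, one names the polynomials in all earlier rows, which gives at least $M^{r-1}$ pieces. We will name only one value of each earlier polynomial. This weaker test can succeed in several places at once, and the construction must restore exclusivity cheaply.

Identify the *columns* $1,\dots,r^2$ with distinct elements of $\mathbb F_q$. For a *cell* $(I,j)$ and a value $\gamma\in\mathbb F_q$, let

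$$\ell_{I,j,\gamma}(\mathbf y):=\sum_{p:\ p(j)\ne\gamma}y_{I,p}.$$

The cell is *fixed at $\gamma$* if $\ell_{I,j,\gamma}(\mathbf y)=0$. This means that all polynomials in the support of row $I$ take the value $\gamma$ at $j$. The cell is *loose* if $\ell_{I,j,\gamma}(\mathbf y)>0$ for every $\gamma$. Each cell is in exactly one of these $q+1$ *states*, and each state is described on $\Delta$ by at most $q$ constraints. Two distinct polynomials of $\mathcal P$ agree at fewer than $r$ points. Hence,

$$\begin{gathered}\text{an integral row has all of its cells fixed, and}\\ \text{a fractional row has at most } r-1 \text{ fixed cells.}\end{gathered}\tag{1}$$

Assign column $j$ to row $\beta(j):=\lceil j/r\rceil$, so that every row owns $r$ columns. The *own cell* of $j$ is $(\beta(j),j)$, and the *key* of $j$ is

$$\mathcal K_j:=\{(I,j)\mid I<\beta(j)\}.$$

Column $j$ is a *witness* for $\mathbf y$ if its own cell is loose and every cell of its key is fixed.

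A vertex has no witness. Every other point has one. Indeed, by (1), its first fractional row is loose in at least one of the $r$ columns that it owns, and all cells in earlier rows are fixed. Algorithm 1 assigns a record to each such point.

---

**Algorithm 1** Record of a fractional point

**Require:** A point $\mathbf y\in\Delta$ that is not a vertex.

1. Record the *largest* witness $i$, and let $I\leftarrow\beta(i)$.
2. Record the state of every cell in row $I$ and of every cell in $\mathcal K_i$.
3. Let $\mathcal J\leftarrow\{j>i\mid \beta(j)=I\text{ or }(I,j)\text{ is fixed}\}$.
4. Record the state of the own cell of every $j\in\mathcal J$, if it is not yet recorded.

---

The list $\mathcal J$ is short by (1). We show that the points sharing a record form a polyhedron with few constraints.

**Theorem 1.** *The set of points of $\Delta$ that are not vertices is the disjoint union of at most $M^4$ half-open polyhedra. Each has at most $M^2$ constraints, with coefficients in $\{0,\pm1\}$. The list can be constructed in time $M^{O(1)}$.*

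*Proof.* An *admissible record* $\tau$ consists of a column $i$ and an assignment of states to the cells named in Steps 2 and 4, subject to three conditions. With $I=\beta(i)$, the cell $(I,i)$ is loose, every cell of $\mathcal K_i$ is fixed, and at most $r-1$ cells of row $I$ are fixed. The list $\mathcal J$ is computed from $i$ and the states assigned to row $I$. By (1), every output of Algorithm 1 is admissible.

Let $\mathcal X_\tau$ be the set of $\mathbf y\in\Delta$ such that:

(a) every recorded cell has its recorded state;

(b) for every $j\in\mathcal J$ whose own cell is recorded as loose, some cell of $\mathcal K_j$ is loose.

We first show that $\mathcal X_\tau$ is a polyhedron. Condition (a) is a conjunction of constraints. Because the functions $\ell$ are nonnegative on $\Delta$, condition (b) for a given $j$ is equivalent to

$$\sum_{J<\beta(j)}\ell_{J,j,\gamma_J}(\mathbf y)>0\qquad\text{for all }(\gamma_J)\in\mathbb F_q^{\,\beta(j)-1}.\tag{2}$$

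If the key is empty, (2) reads $0>0$, as it should. The record does not need to say which cell of the key is loose.

Next, we show that $\mathcal X_\tau$ is exactly the set of non-vertices with record $\tau$. A point with this record satisfies (a). It satisfies (b) because no $j>i$ is a witness.

Conversely, let $\mathbf y\in\mathcal X_\tau$. By (a), column $i$ is a witness, so $\mathbf y$ is not a vertex. Take any $j>i$. If $j\notin\mathcal J$, then $\beta(j)>I$ and $(I,j)$ is a loose cell of $\mathcal K_j$. If $j\in\mathcal J$, then either its own cell is fixed, or (b) gives a loose cell in its key. In each case, $j$ is not a witness. Thus, $i$ is the largest witness, and (a) implies that Algorithm 1 returns $\tau$. The sets $\mathcal X_\tau$ therefore partition the non-vertices.

We now count admissible records.

- There are $r^2\le q$ choices for $i$.
- The fixed cells of row $I$ can be listed in $r-1$ slots. Each slot is blank or holds a column other than $i$ together with a value. As $1+(r^2-1)q\le q^2$, there are at most $q^{2(r-1)}$ choices.
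- The key $\mathcal K_i$ has at most $q^{r-1}$ assignments.
- At most $r-1$ own cells in Step 4 lie outside row $I$. They have at most $(q+1)^{r-1}\le2q^{r-1}$ assignments.

The product is at most $2q^{4r-3}\le M^4$.

Finally, $\Delta$ has $rM+2r$ constraints. At most $r^2+2r\le2q$ cells are recorded, so (a) needs at most $2q^2\le2M$ constraints. Since $|\mathcal J|\le2r-2\le q$, the systems (2) have at most $q\cdot q^{r-1}=M$ constraints in total. The sum is at most $(r+4)M\le M^2$. All coefficients lie in $\{0,\pm1\}$, and enumerating the admissible records takes time $M^{O(1)}$. □

Theorem 1 lets us impose integrality with a subexponential number of disjoint obstacles.

**Proposition 1.** *Let $n\ge2$, and let $\mathbf A\mathbf x\ge\mathbf b$ be a rational system with $m$ rows. There is an instance with $S\le(m+1)^2\,2^{O(\sqrt{n\log n})}$ whose complement is mapped bijectively onto*

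$$\{\mathbf x\in\{0,1\}^n\mid\mathbf A\mathbf x\ge\mathbf b\}$$

*by an explicit linear map. It can be constructed in time $2^{O(\sqrt{n\log n})}$ times a polynomial in the length of the system.*

*Proof.* Let $r\ge2$ be the least integer with $r^2\kappa\ge n$, where $\kappa:=\lceil2\log_2r\rceil$, and let $q:=2^\kappa$. Then $r^2\kappa=O(n)$ and

$$\log_2M=r\kappa=O(\sqrt{n\log n}).$$

A polynomial in row $I$ is determined by its values in the $r$ columns owned by $I$, and these values are arbitrary. Writing them in binary gives a bijection $\mathbf e_I:\mathcal P\to\{0,1\}^{r\kappa}$. The linear map

$$\mathbf y\mapsto\Big(\sum_p y_{I,p}\,\mathbf e_I(p)\Big)_{I=1}^r$$

therefore sends the vertices of $\Delta$ bijectively onto $\{0,1\}^{r^2\kappa}$.

Let $\mathcal R$ consist of the points of $\Delta$ whose image satisfies the given system in its first $n$ coordinates and vanishes in the others. Restrict the obstacles of Theorem 1 to $\mathcal R$. The complement is exactly the set of vertices of $\Delta$ that lie in $\mathcal R$. □

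## 4 Complexity analysis

We first derive the lower bound and then show that it is nearly tight. The last subsection treats closed, full-dimensional obstacles.

### 4.1 Generating one point

**Theorem 2.** *Consider lists of pairwise disjoint half-open polyhedra, with the dimension part of the input.*

*(i) Under ETH, no algorithm decides whether $\mathcal F=\emptyset$ in time $L^{o(\log L/\log\log L)}$.*

*(ii) Under randomized ETH, no randomized algorithm with this running time returns a point of $\mathcal F$ with probability at least $1/2$ whenever $\mathcal F\neq\emptyset$.*

*(iii) Unless FPT = W[1], emptiness of $\mathcal F$ cannot be decided in polynomial time.*

*All three statements hold even when $\mathcal F$ is promised to consist of binary points.*

*Proof.* Write a 3-SAT formula on $n$ variables as a binary program with $O(n^3)$ rows, and apply Proposition 1. The complement is non-empty exactly when the formula is satisfiable. Since $\log L=O(\sqrt{n\log n})$, we have

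$$\frac{(\log L)^2}{\log\log L}=O(n).$$

An algorithm as in (i) would thus decide satisfiability in time $2^{o(n)}$. For (ii), run the generator twice within its time bound and check whether either output lies in $\mathcal F$.

For (iii), we reduce from deciding whether a graph on $N$ nodes has a clique of size $r$, which is W[1]-complete (Downey and Fellows, 1995). Let $q$ be the least power of two with $q\ge r^2$ and $q^r\ge N$. Then

$$M\le\max\{(2r^2)^r,\ 2^rN\}.$$

Label the polynomials by nodes so that every node is used. Define $\mathcal R\subseteq\Delta$ by imposing $y_{I,p}+y_{J,p'}\le1$ whenever $I\ne J$ and the labels of $p,p'$ are equal or non-adjacent. Some vertex of $\Delta$ lies in $\mathcal R$ exactly when the graph has an $r$-clique. Restricting the obstacles of Theorem 1 to $\mathcal R$ takes time $M^{O(1)}$. A polynomial emptiness test would therefore solve the clique problem in time $r^{O(r)}N^{O(1)}$. □

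Part (ii) applies to every sampler on $\mathcal F$, whatever its target distribution.

The dimension can also be made small. Use the $r^3q$ quantities $\ell_{I,j,\gamma}$ as coordinates, and require $(1-\ell_{I,j,\gamma})_\gamma$ to be a probability vector for every cell. For all $I,j,p$ and every set $T$ of $r$ columns, impose

$$\ell_{I,j,p(j)}\le\sum_{j'\in T}\ell_{I,j',p(j')}.$$

These $M^{O(1)}$ constraints hold at the image of every vertex. They force a row with $r$ fixed cells to be entirely fixed at the values of one polynomial. This is property (1), so the same partition applies, and the binary variables are affine functions of the own-cell coordinates. Parts (i) and (ii) therefore hold in dimension $O(\log^5L)$.

### 4.2 A nearly matching algorithm

We first locate a polyhedron in which the complement has positive relative volume. We then give a test that detects such volume. "Almost everywhere on $\mathcal R$" refers to Lebesgue measure on the affine hull of $\mathcal R$, or to counting measure if $\mathcal R$ is a point.

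**Lemma 1.** *For every $\mathbf v\in\mathcal F$, there is a polyhedron $\mathcal R\ni\mathbf v$ such that a neighborhood of $\mathbf v$ in $\mathcal R$ lies in $\mathcal F$. It can be taken to be the intersection of at most $\log_2(k+1)$ closures of obstacles and at most one negated input constraint.*

*Proof.* For $s\ne t$, at least one of $\mathrm{cl}(\mathcal X_s)\cap\mathcal X_t$ and $\mathcal X_s\cap\mathrm{cl}(\mathcal X_t)$ is empty. Otherwise, the midpoint of a point from each would satisfy every strict and weak constraint of both obstacles. We can thus orient each pair so that $s\to t$ implies $\mathrm{cl}(\mathcal X_s)\cap\mathcal X_t=\emptyset$.

Let $T_1$ index the obstacles whose closures contain $\mathbf v$. All other obstacles miss a neighborhood of $\mathbf v$. If $T_1$ is empty, take $\mathcal R=\mathbb R^d$. Otherwise, choose $s_i\in T_i$ with at most $(|T_i|-1)/2$ in-neighbors in $T_i$, and let $T_{i+1}$ be the set of these in-neighbors. This process reaches $T_{j+1}=\emptyset$ for some $j\le\log_2(k+1)$.

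Every $t\in T_1\setminus\{s_j\}$ receives an arc from a chosen index. If $t=s_i$, the arc comes from $s_{i+1}$. Otherwise, it comes from $s_i$, where $t\in T_i\setminus T_{i+1}$. Hence $\bigcap_i\mathrm{cl}(\mathcal X_{s_i})$ misses every obstacle indexed by $T_1$, except possibly $\mathcal X_{s_j}$. Intersect it with the negation of a constraint of $\mathcal X_{s_j}$ that $\mathbf v$ violates. □

**Lemma 2.** *Let $f=\sum_{t=1}^kc_t\mathbf 1_{\mathcal Q_t}$, where $c_t=\pm1$ and the polyhedra $\mathcal Q_t$ have $S$ constraints in total. For a non-empty polyhedron $\mathcal R$, one can decide whether $f=0$ almost everywhere on $\mathcal R$ in time $(S+2)^{O(\log(k+1))}$ times a polynomial in the input length.*

*Proof.* Work in the affine hull of $\mathcal R$. If the affine function of a constraint does not take both signs on $\mathcal R$, the constraint holds almost everywhere or fails almost everywhere. Delete the constraint in the first case and its term in the second. Among the remaining constraints, ignore strictness and identify equal half-spaces. Delete terms that use both sides of one hyperplane. If no constraint remains, $f$ is constant and the answer is immediate. Otherwise, let $k$ denote the number of remaining terms.

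Suppose that some half-space is used by at least $k/4$ terms. Split $\mathcal R$ along its hyperplane and recurse on both sides. Both subproblems have fewer hyperplanes. On the side opposite to that half-space, at most $3k/4$ terms survive.

Suppose instead that there is no such half-space. Then every hyperplane $h$ is used by fewer than $k/2$ terms. Almost every point of $h\cap\mathcal R$ lies in the relative interior of $\mathcal R$ and on no other hyperplane. At such a point, the jump of $f$ across $h$ equals

$$f_h=\sum_{t\text{ using }h}\pm c_t\mathbf 1_{\mathcal Q'_t}.$$

Here $\mathcal Q'_t$ is obtained by deleting the constraint on $h$, and the sign records which side the term uses. Test recursively whether each $f_h$ vanishes almost everywhere on $h\cap\mathcal R$. If one does not, then neither does $f$ on $\mathcal R$. If all do, then $f$ has the same value on adjacent regions of the arrangement. By convexity of $\mathcal R$, it is constant almost everywhere, and evaluating it in one region finishes the test.

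The branch of the first case that may keep all terms can be followed at most $S$ times. Thus, after at most $S+1$ calls, we are left with at most $2S$ subproblems of at most $3k/4$ terms each. This bounds the number of calls by $(S+2)^{O(\log(k+1))}$. Every subproblem is described by input constraints, possibly reversed or made tight, so each call takes polynomial time. □

**Proposition 2.** *For pairwise disjoint half-open polyhedra, one can find a point of $\mathcal F$, or report that none exists, in time $L^{O(\log L)}$. Moreover, if $\mathcal F$ is finite, then*

$$|\mathcal F|\le(S+1)^{1+\log_2(S+1)}.\tag{3}$$

*Proof.* Discard empty obstacles. The closure of each remaining one is obtained by making its constraints weak. The number of polyhedra of the form described in Lemma 1 is at most the right-hand side of (3). By disjointness, $\mathbf 1_{\mathcal F}=1-\sum_t\mathbf 1_{\mathcal X_t}$. Apply Lemma 2 to this function on each non-empty candidate $\mathcal R$. By Lemma 1, $\mathcal F$ is empty exactly when the function vanishes almost everywhere on all of them.

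To find a point, process the input constraints in order. Restrict the instance to either the constraint or its negation, choosing a side on which the complement remains non-empty. Each test concerns the original instance restricted to a polyhedron with at most $S$ constraints, and so involves $O(S^2)$ constraints. All points of the final polyhedron satisfy the same input constraints, so any one of them belongs to $\mathcal F$.

If $\mathcal F$ is finite, the convex set $\mathcal R$ in Lemma 1 must equal $\{\mathbf v\}$. This proves (3). □

By (3), a complement with $2^n$ points requires $S\ge2^{\sqrt n-1}-1$ in every dimension. The exponent in Proposition 1 is therefore optimal up to a factor of $O(\sqrt{\log n})$, with no complexity assumption.

### 4.3 Covering the complement of closed obstacles

Chan et al. (2020) prove that their chain reaches every region outside one polyhedron. A billiard-type chain among several obstacles moves along unobstructed paths, so it can have this property only if the complement is connected. We now consider closed obstacles inside a polytope, which may touch but have disjoint interiors. Interiors are taken in the affine hull of the polytope.

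Fix $r\ge2$. In this subsection, let $M:=2^r$, and identify the field $\mathbb F:=\mathbb F_{2^r}$ additively with $\{0,1\}^r$. For $u\ne0$, let $\mathrm{pos}(u)$ be the position of its first nonzero bit.

**Lemma 3.** *In time $2^{O(r)}$, one can find nonzero $\alpha_1,\dots,\alpha_r\in\mathbb F$ such that $t_J(u):=\mathrm{pos}(\alpha_Ju)$ satisfies*

$$\prod_{J=1}^r2^{t_J(u)}\le100^r\qquad\text{for every }u\ne0.$$

*Proof.* For fixed $u\neq0$ and a uniformly random nonzero $\alpha$, we have $\mathbb P\{\mathrm{pos}(\alpha u)=i\}\le2^{1-i}$. Hence

$$\mathbb E\big[2^{\mathrm{pos}(\alpha u)/2}\big]\le\frac{2}{\sqrt2-1}<5.$$

Let $W_j:=\sum_{u\ne0}\prod_{J\le j}2^{t_J(u)/2}$, so that $W_0<2^r$. By trying all candidates, choose each $\alpha_j$ with $W_j\le5W_{j-1}$. Every summand of $W_r$ is then at most $10^r$, and squaring gives the claim. □

**Theorem 3.** *For every $r\ge2$, there are a polytope and a list of closed, full-dimensional polytopes inside it, with pairwise disjoint interiors and total length $2^{O(r)}$, whose complement in the polytope has $2^{r^2}+1$ connected components. Under ETH, for closed, full-dimensional polytopes with disjoint interiors inside a given polytope, connectivity of the complement cannot be decided in time $L^{o(\log L)}$.*

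*Proof.* Let $\Delta$ be the product of $r$ simplices with coordinates $y_{I,p}$, where $p\in\mathbb F$, and let $\epsilon:=1/(2M)$. Consider a 3-SAT formula with fewer than $M$ clauses, whose variables are among the bits of $z_2,\dots,z_r\in\mathbb F$. Give each clause $c$ its own nonzero label $u_c\in\mathbb F$.

*The obstacles.* Fix a row $I$ and a pair $\{a,b\}$ of distinct elements, and let $u:=a+b$. For each $J\ne I$, partition $\mathbb F$ into classes according to the first $t_J(u)$ bits of $\alpha_Ip$. If $I=1$ and $u=u_c$, refine this partition by those bits of $p$ that represent variables of $c$ in row $J$. Every class is a proper subset of $\mathbb F$.

For each choice of one class $B_J$ per row $J\ne I$, create the obstacle in $\Delta$ defined by

$$\begin{aligned}
y_{I,p}&\ge\epsilon&&\text{for }p\in\{a,b\},\\
y_{I,p}&\le\epsilon&&\text{for }p\notin\{a,b\},\\
y_{J,p}&\le\epsilon&&\text{for }J\ne I,\ p\notin B_J.
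\end{aligned}$$

When $I=1$ and $u=u_c$, omit the choices that falsify $c$. By Lemma 3, there are at most $8rM^2100^r=2^{O(r)}$ obstacles.

A *pattern* is a tuple $(A_1,\dots,A_r)$ of non-empty subsets of $\mathbb F$. Its *chamber* consists of the points of $\Delta$ with $y_{J,p}>\epsilon$ for $p\in A_J$ and $y_{J,p}<\epsilon$ for $p\notin A_J$. Every chamber is non-empty, convex and open in $\Delta$. The obstacle above *covers* the pattern if $A_I=\{a,b\}$ and $A_J\subseteq B_J$ for all $J\ne I$. It contains the chambers of the patterns that it covers and misses all other chambers. In particular, it is full-dimensional.

*Disjoint interiors.* It suffices to show that no pattern is covered twice. Two obstacles with the same distinguished row that cover one pattern have the same pair. Their classes intersect in every other row, so the obstacles coincide.

Now suppose that their distinguished rows are $I\ne J$, and that their pairs have sums $u$ and $v$. Both elements of $A_J$ lie in one class of the first obstacle. The first $t_J(u)$ bits of $\alpha_Iv$ therefore vanish, which gives $t_I(v)>t_J(u)$. By symmetry, $t_J(u)>t_I(v)$, a contradiction.

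*Reduction to a graph.* Join two uncovered patterns if they differ in one element of one row. A *resolution* of $\mathbf y\in\Delta$ includes all coordinates above $\epsilon$, excludes all coordinates below $\epsilon$, and settles ties arbitrarily. It is a pattern, because each row has a coordinate of size at least $1/M$. A point lies in an obstacle exactly when one of its resolutions is covered.

The resolutions of a point in the complement thus belong to one component of the graph. This component is locally constant, since nearby points have no additional resolutions. Conversely, a segment joins the point to the chamber of any of its resolutions within the complement. The chambers of two adjacent uncovered patterns, together with the wall between them, form a convex subset of the complement. Hence the complement and the graph have the same number of components.

*Counting components.* Take an uncovered pattern with $|A_I|\ge2$ for some $I$, and add an element to $A_I$. An obstacle covering the new pattern could not have distinguished row $I$, so it would also cover the old pattern. We can therefore enlarge $A_I$ to $\mathbb F$ while remaining uncovered. No obstacle covers a pattern with a full row, so we can then fill the other rows. All uncovered patterns with a non-singleton row thus lie in one component.

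Every remaining pattern has the form $(\{z_1\},\dots,\{z_r\})$ and is uncovered. The patterns next to it are obtained by adding one element $b$ to a row $I$. Such a pattern is uncovered exactly when $I=1$ and $z_1+b=u_c$ for a clause $c$ that $\mathbf z$ falsifies. Consequently, $\mathbf z$ is isolated if it satisfies the formula, and belongs to the large component otherwise.

With no clauses, this gives $2^{r^2}+1$ components. A general formula on $n$ variables has $O(n^3)$ distinct clauses, so it fits the construction with $r=O(\sqrt n)$. The complement is disconnected exactly when the formula is satisfiable, and $L=2^{O(\sqrt n)}$. An algorithm running in time $L^{o(\log L)}$ would decide satisfiability in time $2^{o(n)}$. □

## 5 Conclusion

Under ETH, efficient generation of points outside one polyhedron does not extend to disjoint unions of half-open polyhedra, although quasi-polynomial time suffices. The cause is that a subexponential family of disjoint convex obstacles can enforce integrality. For closed, full-dimensional obstacles with disjoint interiors, a similar barrier applies to deciding whether the complement is connected.

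Two questions remain. The first is whether the factor $\log\log L$ between Theorem 2 and Proposition 2 can be removed. The second is whether one can decide in polynomial time if polytopes with disjoint interiors leave any positive volume uncovered.
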